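\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{When Can the Drift Be Dropped from Newton's Algorithm for the $L^{2}$ Optimal Transport Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's algorithm for the periodic Monge-Amp\`ere equation of optimal transport is often simplified by deleting the drift, that is, the term containing the gradient of the target density $g$. We prove that the simplified algorithm with damping parameter $\tau\geq1$ is locally convergent whenever $\max g/\min g\leq e^{\pi(2-1/\tau)}$. This holds in every dimension, for every source density, and however large the derivatives of $g$ are. The bound is sharp for each $\tau$. Above the contrast $e^{2\pi}\approx535$, there are smooth densities for which the algorithm, started from a constant, fails to converge for every $\tau$. For a given $\tau$, it can also cycle from that starting point at contrasts arbitrarily close to one. Finally, we give a modification which still uses no derivative of $g$ and converges from a constant at every contrast $\kappa$. Its rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which is optimal among multistep accelerations whose coefficients depend on the data only through $\kappa$.
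\end{abstract}

\section{Introduction}\label{sec_intro}

The $L^2$ optimal transport problem asks for the map which carries a probability density $f$ to another one, $g$, with the least mean square displacement. By Brenier's theorem \cite{B}, and its periodic version due to Cordero-Erausquin \cite{CE}, this map is the gradient of a convex function $\Psi$. For regular periodic densities we may write $\Psi=|x|^2/2+u$, where $u$ is a periodic solution of the Monge-Amp\`ere equation
\begin{equation}\label{MA}
g(x+\nabla u)\det(\mathcal I+D^2u)=f .
\end{equation}
This equation is solved numerically in image registration, where $f$ and $g$ are grey levels, and in mesh adaptation, where $f=1$ and $g$ is the desired density of mesh points.

Loeper and Rapetti \cite{LR} proved the convergence of a damped Newton algorithm for (\ref{MA}) when $g=1$. Saumier, Agueh and Khouider \cite{SAK} treated a general $g$: their theorem states that the algorithm converges from a constant initial guess if the damping parameter $\tau$ is large enough. A non-uniform target adds to the linearized equation a first order term containing $\nabla g$, which we call the drift. At the end of their Section 3.3, they report that good results can be obtained in practice with this term deleted, although their proof no longer applies. The deletion is attractive, because each step becomes a symmetric problem and the image $g$ need not be differentiated. Browne et al.\ \cite{BPW} proposed the undamped form as a robust, parameter-free mesh generator. McRae, Cotter and Budd \cite{MCB} omit the same term, having observed that it often destroys the convexity of the iterates. In these works the evidence for the simplification is experimental. The closest theorem that we know, due to K\"ohle et al.\ \cite{KMMT}, concerns a related scheme for the Dirichlet problem and requires the deleted term to be small.

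In this paper we ask for which targets $g$, and which $\tau$, the drift can be dropped. One would expect the answer to involve the size of $\nabla g$, and one would expect enough damping to cure any instability. We show instead that local convergence is guaranteed by the condition
\[
\frac{\max g}{\min g}\leq e^{\pi(2-1/\tau)}
\]
alone (Theorem \ref{thm_local}), and that the right-hand side cannot be increased for any $\tau$. Beyond $e^{2\pi}$ there are smooth densities for which no value of $\tau$ gives convergence from a constant (Theorem \ref{thm_high}). The theorem of \cite{SAK} is therefore false without the drift. Moreover, for a prescribed $\tau$, no bound on the contrast can guarantee convergence from a constant (Theorem \ref{thm_low}). Both failures can be repaired without restoring the drift. If each step is averaged with the iterates $u_{n-1},u_{n-3},\dots$ instead of $u_n$, and the source is introduced gradually, then the algorithm converges at every contrast, with an explicit and optimal rate (Theorem \ref{thm_memory} and Proposition \ref{prop_opt}).

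Section \ref{sec_setting} fixes the notation and recalls the background. In Section \ref{sec_algo} we derive the drift-free algorithm and prove its local convergence. Section \ref{sec_memory} presents the modified algorithm, and Section \ref{sec_examples} the two examples of divergence. Section \ref{sec_conc} compares the results with earlier work and lists what remains open. All statements concern the algorithms before discretization.

\section{Problem setting}\label{sec_setting}

Let $d\geq1$, $\Omega=\mathbb R^d/\mathbb Z^d$ and $0<\alpha<1$. Throughout, $f\in C^{\alpha}(\Omega)$ and $g\in C^2(\Omega)$ are positive probability densities. We write $m_g$ and $M_g$ for the minimum and maximum of $g$, and call $M_g/m_g$ the \emph{contrast} of $g$. Let $X$ be the space of functions in $C^{2,\alpha}(\Omega)$ with mean zero, and let $\mathcal U\subset X$ be the open set of those $v$ for which $\mathcal I+D^2v$ is positive definite. For $v\in\mathcal U$ the map $T_v=x+\nabla v$ is a diffeomorphism of $\Omega$, and we set
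\[
J_v=\det(\mathcal I+D^2v),\qquad A_v=\Adj(\mathcal I+D^2v),\qquad L_v\theta=\Tr(A_vD^2\theta).
\]
The following result combines \cite{CE} with Caffarelli's $C^{2,\alpha}$ estimate \cite{Ca}.

\begin{thm}\label{thm_CE}
Equation (\ref{MA}) has exactly one solution $u\in\mathcal U$, and $T_u$ is the optimal map from $f$ to $g$.
\end{thm}

The matrix $A_v$ is divergence free for smooth $v$. By approximation, for all $v\in\mathcal U$,
\begin{equation}\label{parts}
\int_\Omega\varphi\,L_v\theta\,dx=-\int_\Omega A_v\nabla\varphi\cdot\nabla\theta\,dx,\qquad \varphi\in C^1(\Omega),\ \theta\in C^2(\Omega).
\end{equation}
Together with Schauder theory \cite{GT}, this shows that $L_v$ is an isomorphism from $X$ onto the space of $C^\alpha$ functions with mean zero. When we discuss spectra, real spaces are complexified and the dot product is extended bilinearly.

We also use Ostrowski's principle. Suppose that a $C^1$ map of a Banach space has a fixed point $v_*$ at which its derivative has spectral radius $\varrho<1$. Then every orbit starting near $v_*$ satisfies $\limsup\|v_n-v_*\|^{1/n}\leq\varrho$. Indeed, for each $\varrho'>\varrho$ there is an equivalent norm in which the map is $\varrho'$-Lipschitz near $v_*$.

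\section{The drift-free Newton algorithm}\label{sec_algo}

\subsection{Derivation of the algorithm}

The algorithm of \cite{SAK} sets $u_{n+1}=u_n+\theta_n$, where
\[
g(T_{u_n})L_{u_n}\theta_n+J_{u_n}\nabla g(T_{u_n})\cdot\nabla\theta_n=\frac1\tau\big(f-g(T_{u_n})J_{u_n}\big).
\]
We delete the second term and divide by $g(T_{u_n})$. The resulting equation is solvable only if its right-hand side has mean zero, and we arrange this by multiplying $f$ by a constant.

\smallskip
\textbf{Drift-free Newton algorithm} ($\tau\geq1$)
\begin{equation}\label{algo}
\left\{
\begin{array}{l}
\text{Given }u_n\in\mathcal U,\text{ set }\displaystyle c_n=\Big(\int_\Omega\frac{f}{g(T_{u_n})}\,dx\Big)^{-1},\\[2ex]
\text{find }\theta_n\in X\text{ with }\displaystyle L_{u_n}\theta_n=\frac1\tau\Big(\frac{c_nf}{g(T_{u_n})}-J_{u_n}\Big),\\[2ex]
\text{and put }u_{n+1}=u_n+\theta_n.
\end{array}\right.
\end{equation}
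For $f=1$ and $\tau=1$ this is the adaptive fixed point method of \cite{BPW}. We denote the undamped step by $\mathcal N:\mathcal U\to X$, so that (\ref{algo}) reads
\[
u_{n+1}=(1-1/\tau)\,u_n+(1/\tau)\,\mathcal N(u_n).
\]
The map $\mathcal N$ is $C^1$, because $g\in C^2$. A fixed point $v$ satisfies $g(T_v)J_v=cf$, and integration gives $c=1$. Hence the solution $u$ of (\ref{MA}) is the only fixed point.

From now on $T,J,A,L$ refer to $u$, and we put $G=g\circ T$ and $\ell=\log G$. Both are $C^1$ functions, and the chain rule gives $J\,(\nabla\log g)\circ T=A\nabla\ell$. Let $P=D\mathcal N(u)$. The right-hand side in (\ref{algo}) vanishes at $u$ and $f/G=J$, so differentiation yields
\begin{equation}\label{P}
L(Pe)=-A\nabla\ell\cdot\nabla e+c(e)J,\qquad c(e)=\int_\Omega A\nabla\ell\cdot\nabla e\,dx .
\end{equation}
Only first derivatives of $e$ appear on the right, so $P$ is a compact operator on $X$.

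\subsection{Proof of Convergence}

The coefficient $\nabla\ell$ in (\ref{P}) can be arbitrarily large, so we do not estimate the norm of $P$. We use the fact that the resolvent equation has the integrating factor $G^s=e^{s\ell}$. For $s\in\mathbb C$, $e\in X$ and $\varphi\in C^1(\Omega)$, equation (\ref{P}) and formula (\ref{parts}) with the test function $G^s\varphi$ give
\begin{equation}\label{key}
\int_\Omega G^s\varphi\,L(e-sPe)\,dx=-\int_\Omega G^sA\nabla\varphi\cdot\nabla e\,dx-s\,c(e)\int_\Omega G^s\varphi\,J\,dx .
\end{equation}
This is a conduction problem with the complex conductivity $G^s$. Such a problem is well posed as long as the conductivity stays in a half-plane, a principle familiar from the theory of composites \cite{GP}. For $K>0$, it leads to the union of two tangent discs
\[
E_K=\Big\{\Big|z-\frac{iK}{2\pi}\Big|\leq\frac K{2\pi}\Big\}\cup\Big\{\Big|z+\frac{iK}{2\pi}\Big|\leq\frac K{2\pi}\Big\}
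=\{0\}\cup\Big\{\Big|\im\frac1z\Big|\geq\frac\pi K\Big\}.
\]

\begin{lem}\label{lem_discs}
If $M_g/m_g\leq e^K$, then every nonzero point of the spectrum of $P$ lies in the interior of $E_K$.
\end{lem}

\begin{proof}
If $g$ is constant then $P=0$. Otherwise the open set $O=\{m_g<G<M_g\}$ is nonempty. Outside $O$ the function $\ell$ is extremal, so $\nabla\ell=0$ there. Since $P$ is compact, it suffices to show that $e=sPe$ with $|\im s|\leq\pi/K$ forces $e=0$.

Let $\ell_0=\frac12\log(m_gM_g)$. Then $|\ell-\ell_0|\leq K/2$, with strict inequality on $O$. Therefore
\begin{equation}\label{sector}
\re\big(\exp(-i\ell_0\im s)\,G^s\big)=G^{\re s}\cos\big((\ell-\ell_0)\im s\big)
\end{equation}
is nonnegative on $\Omega$ and positive on $O$. In particular $\int G^sJ\,dx\neq0$, so (\ref{key}) with $\varphi=1$ gives $s\,c(e)=0$. Taking next $\varphi=\bar e$, we obtain $\int G^sA\nabla\bar e\cdot\nabla e\,dx=0$. As $A$ is real, symmetric and positive definite, (\ref{sector}) shows that $\nabla e=0$ on $O$. Thus $A\nabla\ell\cdot\nabla e$ vanishes on all of $\Omega$. By (\ref{P}) we have $Pe=0$, and so $e=0$.
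\end{proof}

\begin{thm}\label{thm_local}
Let $\tau\geq1$ and $0<K\leq\pi(2-1/\tau)$, and assume that $M_g/m_g\leq e^K$. Then for every $u_0$ in a neighbourhood of $u$ in $X$, algorithm (\ref{algo}) is well defined and
\[
\limsup_{n\to\infty}\|u_n-u\|_{C^{2,\alpha}}^{1/n}<\rho(\tau,K)\leq1,
\]
where
\begin{equation}\label{rho}
\rho(\tau,K)=\frac{r+\sqrt{(\tau-1)^2+r^2}}{\tau},\qquad r=\frac K{2\pi}.
\end{equation}
\end{thm}

\begin{proof}
The derivative of the iteration at $u$ is $P_\tau=(1-1/\tau)I+P/\tau$. The map $z\mapsto(\tau-1+z)/\tau$ sends $E_K$ onto the two discs of radius $r/\tau$ centred at $(\tau-1\pm ir)/\tau$. Hence
\begin{equation}\label{max}
\max_{z\in E_K}|1-1/\tau+z/\tau|=\rho(\tau,K).
\end{equation}
The maximum is attained neither at $0$ nor in the interior of $E_K$. By Lemma \ref{lem_discs}, the spectral radius of $P_\tau$ is strictly less than $\rho(\tau,K)$. Squaring the inequality $\sqrt{(\tau-1)^2+r^2}\leq\tau-r$, we find that
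\begin{equation}\label{equiv}
\rho(\tau,K)\leq1\quad\Longleftrightarrow\quad K\leq\pi(2-1/\tau).
\end{equation}
Ostrowski's principle completes the proof.
\end{proof}

\subsection{Remarks on the Proof}

Theorem \ref{thm_local} allows $\tau$ to be chosen in advance for the local phase of the iteration; see Table \ref{table}. For example, $\tau=5$ covers every target with grey levels between $1$ and $256$. When $r<1$, the choice $\tau=(1+r^2)/(1-r^2)$ gives $\rho(\tau,K)=2r/(1+r^2)$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\tau$ & $1$ & $2$ & $5$ & $\to\infty$\\
\hline
$e^{\pi(2-1/\tau)}$ & $23.1$ & $111.3$ & $285.7$ & $535.5$\\
\hline
\end{tabular}
\caption{The critical contrast, rounded to one decimal.}\label{table}
\end{table}

The two discs cannot be replaced by a smaller closed set. To see this, consider the entire function
\[
Z(s)=\int_\Omega g^s\,dy=\int_\Omega G^sJ\,dx,
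\]
which depends only on the histogram of $g$.

\begin{lem}\label{lem_zeros}
(i) If $Z(s)=0$, then $1/s$ is an eigenvalue of $P$, whatever the source $f$.

(ii) Let $O\subset E_K$ be a nonempty open subset of $\mathbb C$. There is a smooth positive density $g=g(x_1)$, even, with $g'\neq0$ on $(0,\frac12)$ and $M_g/m_g\leq e^K$, such that $Z$ has a zero $s$ with $1/s\in O$.
\end{lem}

\begin{proof}
(i) We have $s\neq0$ because $Z(0)=1$. By (\ref{key}) with $\varphi=1$, $\int G^sL(e-sPe)\,dx=0$ for all $e\in X$. If $I-sP$ were onto, $G^s$ would annihilate every $C^\alpha$ function of mean zero. It would then be a nonzero constant, contradicting $Z(s)=0$. So $1/s$ is in the spectrum of the compact operator $P$.

(ii) Choose $s_0=a+ib$ with $1/s_0\in O$, and put $K'=\pi/|b|<K$ and $p=1/(1+e^{aK'})$. The function $1-p+pe^{K's}$ vanishes at $s_0$. Define
\[
g_\varepsilon(x)=\exp\Big(\frac{K'}{1+\exp\big((\cos\pi p-\cos2\pi x_1)/\varepsilon\big)}\Big).
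\]
As $\varepsilon\to0$, this function tends boundedly to $e^{K'}$ on a set of measure $p$, and to $1$ almost everywhere else. Hence $\int g_\varepsilon^s\,dx\to1-p+pe^{K's}$, locally uniformly in $s$. By Hurwitz's theorem, $\int g_\varepsilon^s\,dx$ has a zero close to $s_0$ when $\varepsilon$ is small. Dividing $g_\varepsilon$ by its integral does not move this zero.
\end{proof}

For an operator that is not self-adjoint, a spectral bound may conceal a long transient. The next estimate shows that, for the linearized iteration, the constant is also independent of $f$ and of the derivatives of $g$.

\begin{prop}\label{prop_uniform}
Let $M_g/m_g\leq e^K$, $\tau\geq1$ and $\varrho>\rho(\tau,K)$. There is a constant $C$, depending only on $d,K,\tau$ and $\varrho$, such that for every real $e\in X$ the functions $e_n=P_\tau^ne$ satisfy
\[
\int_\Omega A\nabla e_n\cdot\nabla e_n\,dx\leq C\varrho^{2n}\int_\Omega\frac{|Le|^2}{J}\,dx .
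\]
\end{prop}

\begin{proof}
We first note that
\begin{equation}\label{poinc}
\int_\Omega|\varphi|^2J\,dx\leq e^{2d}\int_\Omega A\nabla\bar\varphi\cdot\nabla\varphi\,dx\qquad\text{if }\int_\Omega\varphi J\,dx=0 .
\end{equation}
The argument is the one used in \cite{DM}. Let $\Psi^*$ be the Legendre transform of $\Psi$. The function $\Psi^*-|y|^2/2$ is periodic with Hessian at least $-\mathcal I$, so its partial derivatives are bounded by $1$. Hence $\Psi^*$ oscillates by at most $2d$ on $[0,1]^d$. For the probability measure on this cube proportional to $e^{-\Psi^*}$, the Brascamp-Lieb inequality \cite{BL} bounds the variance of a function $\phi$ by the mean of $(D^2\Psi^*)^{-1}\nabla\bar\phi\cdot\nabla\phi$. Removing the weight costs a factor $e^{2d}$, and the substitution $y=T(x)$ gives (\ref{poinc}).

For $|\lambda|=\varrho$, put $s=1/(\tau\lambda-\tau+1)$, so that $(\lambda-P_\tau)^{-1}=\tau s(I-sP)^{-1}$. By (\ref{max}), $s$ ranges over a compact subset of the strip $|\im s|<\pi/K$. Since $e^{-K}\leq G\leq e^K$, the quantity (\ref{sector}) is bounded below and $|G^s|$ is bounded above, by positive constants depending only on $K,\tau,\varrho$.

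Let $v=(I-sP)^{-1}e$ and $B^2=\int|Le|^2/J\,dx$. Formula (\ref{key}) for $v$, with $\varphi=1$, gives $|s\,c(v)|\leq CB$. Now take $\varphi=\bar v-\int\bar vJ\,dx$. The Cauchy-Schwarz inequality and (\ref{poinc}) give $\int A\nabla\bar v\cdot\nabla v\,dx\leq CB^2$. The result follows from
\[
P_\tau^n=\frac1{2\pi i}\oint_{|\lambda|=\varrho}\lambda^n(\lambda-P_\tau)^{-1}\,d\lambda .\qedhere
\]
\end{proof}

\section{An algorithm with memory}\label{sec_memory}

\subsection{Derivation of the algorithm}

When $K>2\pi$, the point $1$ lies inside the convex hull of $E_K$, and this is why damping no longer suffices. However, $1$ never belongs to $E_K$ itself. Following the construction of Euler methods by Niethammer and Varga \cite{NV}, we read off a multistep scheme from a conformal map onto the complement of $E_K$. With $q=\tanh(K/4)$, this map is
\begin{equation}\label{psi}
\psi(\lambda)=\frac{K}{4\artanh(q/\lambda)},\qquad|\lambda|>q .
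\end{equation}
We have $\psi(1)=1$. Also $\psi(\lambda)\notin E_K$, because $\artanh$ maps the unit disc onto the strip $|\im z|<\pi/4$. Write
\[
\frac{t}{\artanh t}=1-\sum_{k\geq1}a_kt^{2k}=1-\frac{t^2}{3}-\frac{4t^4}{45}-\frac{44t^6}{945}-\cdots,\qquad|t|<1.
\]
Kaluza's theorem \cite{Ka} states that if a power series has positive log-convex coefficients, then all non-constant coefficients of its reciprocal are nonpositive. Applied to the sequence $1/(2k+1)$, it gives $a_k\geq0$. Letting $t\uparrow1$ then gives $\sum a_k=1$. The weights
\[
\mu_0=\frac{4q}{K},\qquad\mu_k=a_kq^{2k}\quad(k\geq1)
\]
are thus nonnegative and satisfy
\begin{equation}\label{char}
\lambda-\sum_{k\geq1}\mu_k\lambda^{1-2k}=\mu_0\,\psi(\lambda),\qquad|\lambda|>q .
\end{equation}
Taking $\lambda=1$ shows that they sum to one.

For $0\leq t\leq1$, let $\mathcal N_t$ be the undamped step of (\ref{algo}) with the source $(1-t)g+tf$ in place of $f$. Let $N$ be a positive integer.

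\smallskip
\textbf{Drift-free algorithm with memory}
\begin{equation}\label{algo2}
\left\{
\begin{array}{l}
u_n=0\text{ for }n\leq0,\qquad t_n=\min(1,n/N),\\[1ex]
\displaystyle u_{n+1}=\mu_0\,\mathcal N_{t_n}(u_n)+\sum_{k\geq1}\mu_k\,u_{n+1-2k}\quad\text{for }n\geq0 .
\end{array}\right.
\end{equation}
The sum is finite. As in (\ref{algo}), each step solves one symmetric linear equation and uses only values of $g$.

\subsection{Proof of Convergence}

\begin{thm}\label{thm_memory}
Let $K>0$ be arbitrary and assume that $M_g/m_g\leq\kappa=e^K$. For every sufficiently large $N$, all iterates of (\ref{algo2}) belong to $\mathcal U$, and
\[
\limsup_{n\to\infty}\|u_n-u\|_{C^{2,\alpha}}^{1/n}\leq q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
\end{thm}

\begin{proof}
Let $u^t$ be the unique fixed point of $\mathcal N_t$, so that $u^0=0$ and $u^1=u$, and let $P^{(t)}=D\mathcal N_t(u^t)$. By Lemma \ref{lem_discs}, the spectrum of $P^{(t)}$ lies in $E_K$ for every $t$. In particular $I-P^{(t)}$ is invertible. Since $\mathcal N_t(v)$ is $C^1$ in $(t,v)$, the implicit function theorem shows that $t\mapsto u^t$ is continuous in $X$.

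Let $\mathcal X$ be the Banach space of sequences $\mathbf v=(v_0,v_1,\dots)$ in $X$ with finite norm $\sup_jq^j\|v_j\|$. When $v_0\in\mathcal U$, set
\[
\mathcal F_t(\mathbf v)=\Big(\mu_0\mathcal N_t(v_0)+\sum_{k\geq1}\mu_kv_{2k-1},\ v_0,\ v_1,\ \dots\Big).
\]
The series is a bounded linear function of $\mathbf v$, since $\sum\mu_kq^{1-2k}=q$. The histories $\mathbf v_n=(u_n,u_{n-1},\dots)$ satisfy $\mathbf v_{n+1}=\mathcal F_{t_n}(\mathbf v_n)$. The constant sequence $\mathbf u^t=(u^t,u^t,\dots)$ is a fixed point of $\mathcal F_t$.

We claim that $\mathcal M_t=D\mathcal F_t(\mathbf u^t)$ has spectral radius at most $q$. Let $|\lambda|>q$ and consider the equation $(\lambda-\mathcal M_t)\mathbf v=\mathbf b$. Its components with $j\geq1$ say that
\[
v_j=\lambda^{-j}v_0+w_j,\qquad w_j=\sum_{i=1}^j\lambda^{i-j-1}b_i,
\]
and $q^j\|w_j\|\leq\|\mathbf b\|/(|\lambda|-q)$. By (\ref{char}), the remaining component is
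\[
\mu_0\big(\psi(\lambda)-P^{(t)}\big)v_0=b_0+\sum_{k\geq1}\mu_kw_{2k-1}.
\]
It has a unique solution because $\psi(\lambda)\notin E_K$. This proves the claim.

The operators $\mathcal M_t$ depend continuously on $t$. Each $t$ therefore has a neighbourhood on which some fixed power of $\mathcal M_t$ has norm at most $1/4$. Taking a finite cover and a common multiple of the exponents, we find $m$ with $\|\mathcal M_t^m\|\leq1/4$ for all $t\in[0,1]$. By continuity and compactness, there is $\delta>0$ with the following property: any composition of $m$ maps $\mathcal F_{t'}$, all with $|t'-t|\leq\delta$, is defined and $\frac12$-Lipschitz on the closed ball of radius $\delta$ about $\mathbf u^t$.

If $N$ is large, this applies to the steps $jm,\dots,jm+m-1$ with $t=t_{jm}$, for every $j$. By uniform continuity we may also assume that their composition sends $\mathbf u^{t_{jm}}$ to within $\delta/2$ of $\mathbf u^{t_{(j+1)m}}$. Since $\mathbf v_0=\mathbf u^0$, induction shows that all steps are defined and that $\|\mathbf v_{jm}-\mathbf u^{t_{jm}}\|\leq\delta$ for all $j$. Once $jm\geq N$, the distance to $\mathbf u^1$ is at least halved every $m$ steps. Thus $\mathbf v_n\to\mathbf u^1$, and Ostrowski's principle gives the rate.
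\end{proof}

\subsection{Remarks on the Proof}

A finite memory is enough for any rate $\varrho\in(q,1)$. Transfer the weights $\mu_k$ with $k>k_0$ to $\mu_{k_0}$. On $|\lambda|\geq\varrho$ this changes the left-hand side of (\ref{char}) by at most $2\sum_{k>k_0}\mu_k\varrho^{1-2k}$, while $\psi$ stays at a positive distance from $E_K$ there. For a $k_0$ depending only on $K$ and $\varrho$, the same proof then gives the rate $\varrho$. The last two paragraphs of the proof also apply to the one-step map (\ref{algo}). Under the hypothesis of Theorem \ref{thm_local}, that algorithm therefore converges from $u_0=0$ if the source is introduced slowly enough.

The rate $q$ cannot be improved. Consider any method in which $u_{n+1}$ is an affine combination of $u_0,\dots,u_n$ and $\mathcal N(u_0),\dots,\mathcal N(u_n)$, with coefficients depending only on $n$ and $K$. Its linearization at $u$ multiplies the initial error by $p_n(P)$, where $p_n$ is a polynomial of degree at most $n$ with $p_n(1)=1$.

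\begin{prop}\label{prop_opt}
Fix $f$ and $K>0$, and let $p$ be a polynomial of degree at most $n$ with $p(1)=1$. The supremum of the spectral radius of $p(P)$, over all smooth targets of contrast at most $e^K$, is at least $q^n$.
\end{prop}

\begin{proof}
By Lemma \ref{lem_zeros}, the supremum is at least $\max_{E_K}|p|$. We conclude by the classical Bernstein-Walsh argument. The function $t^np\big(K/(4\artanh t)\big)$ is holomorphic in the unit disc and equals $q^n$ at $t=q$. As $|t|\to1$, the argument of $p$ approaches $E_K$. The maximum principle gives $q^n\leq\max_{E_K}|p|$.
\end{proof}

\section{Examples of divergence}\label{sec_examples}

In both examples $f$, $g$ and $u_0$ depend only on $x_1$, which we write as $x$. The iterates then depend only on $x$, whatever the dimension. With $\omega=1/\tau$ and $T_n=x+u_n'$, algorithm (\ref{algo}) becomes
\begin{equation}\label{oned}
T_{n+1}'=(1-\omega)T_n'+\omega\,\frac{c_nf}{g(T_n)},
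\end{equation}
where $T_n-x$ is periodic with mean zero. The right-hand side is positive, so the iterates stay in $\mathcal U$. The failures below are not caused by a loss of convexity.

\subsection{A high-contrast example}

Let $\mathcal E$ be the set of smooth, positive, even probability densities of the variable $x$, with the $C^\infty$ topology. We say that the algorithm \emph{fails} if the maps $T_n$ do not converge uniformly.

\begin{thm}\label{thm_high}
Let $\tau_0\in[1,\infty]$ and $K>\pi(2-1/\tau_0)$. There is $g\in\mathcal E$ of contrast at most $e^K$ with the following properties.
\begin{enumerate}
\item For a residual set of $f\in\mathcal E$, algorithm (\ref{algo}) started from $u_0=0$ fails for every finite $\tau\in[1,\tau_0]$.
\item For every $f\in\mathcal E$, there are initial guesses, arbitrarily close to $u$ in $C^\infty$, from which it fails for every such $\tau$.
\end{enumerate}
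\end{thm}

\begin{proof}
Let $I=[1/\tau_0,1]\setminus\{0\}$. There is a nonempty open set of $z\in E_K$ such that
\begin{equation}\label{unstable}
|1-\omega+\omega z|>1\qquad\text{for all }\omega\in I .
\end{equation}
For $\tau_0=\infty$ we take $\re z>1$, which is possible since $K>2\pi$. For finite $\tau_0$ we use (\ref{max}) and (\ref{equiv}) at $\omega=1/\tau_0$, and note that the left-hand side of (\ref{unstable}) is convex in $\omega$ and equals $1$ at $\omega=0$. Lemma \ref{lem_zeros}(ii) now provides $g\in\mathcal E$ and a non-real zero $s$ of $Z$ such that $z=1/s$ satisfies (\ref{unstable}).

The solution is thus linearly unstable in two real directions. We must still exclude orbits which land on its stable manifold. The idea is that a single parameter $\omega$ cannot compensate for two unstable directions.

\emph{Step 1: elimination of $f$.} Let $f\in\mathcal E$ and let $u_0$ be smooth and even, so that every $T_n$ is odd. Put $F(x)=\int_0^xf$, $h=1/g$ and $w_n=T_n\circ F^{-1}-\mathrm{id}$. Let $W$ be the space of continuous odd $1$-periodic functions, with the supremum norm. Then (\ref{oned}) reads $w_{n+1}=\Theta_\omega(w_n)$, where $\Theta_\omega(w)=(1-\omega)w+\omega\Theta(w)$ and
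\[
\Theta(w)(\xi)=\frac{\int_0^\xi h(Y)}{\int_0^1h(Y)}-\xi,\qquad Y=\mathrm{id}+w .
\]
The map $\Theta$ is $C^1$ on $W$ and does not depend on $f$. It has one fixed point $w_*$, for which $Y$ is the inverse of $y\mapsto\int_0^yg$.

Let $S$ be the set of smooth $w\in W$ with $1+w'>0$. It is invariant under $\Theta_\omega$, and it is an open subset of a separable Fr\'echet space. For $u_0=0$, the map $f\mapsto w_0$ is a homeomorphism from $\mathcal E$ onto $S$. For fixed $f$, the map $u_0\mapsto w_0$ is a homeomorphism from the smooth even functions of $x$ in $\mathcal U$ onto $S$. By Baire's theorem, both assertions follow if we show that
\[
\mathcal B=\{w\in S:\ \Theta_\omega^n(w)\to w_*\text{ in }W\text{ for some }\omega\in I\}
\]
is meagre in $S$.

\emph{Step 2: the derivative.} With $p=h(Y)/\int_0^1h(Y)$ and $b=h'(Y)/\int_0^1h(Y)$, we have
\[
\big(D\Theta(w)v\big)(\xi)=\int_0^\xi(bv-cp),\qquad c=\int_0^1bv .
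\]
This is a compact operator. We claim that $D\Theta_\omega(w)$ has dense range for $w\in S$ and $0<\omega\leq1$. If $\omega<1$, an element of its kernel solves $(1-\omega)v'+\omega bv=\omega cp$ with $v(0)=v(1)=0$. Since $p>0$, an integrating factor shows that $c=0$ and $v=0$. The operator is then onto by the Fredholm alternative. If $\omega=1$, we use that $b\neq0$ on $(0,\frac12)$. Every smooth $\phi\in W$ vanishing near $0$ and $\frac12$ is the image of $\phi'/b\in W$, and such functions $\phi$ are dense.

At $w_*$ we have $p=Y'=h(Y)$ and $b=p'/p$, and $\int_0^1p^{1-s}=Z(s)=0$. The function $v=p^s\int_0^\xi p^{1-s}$ is therefore odd and periodic. It solves $v'=sbv+p$, whence $c=-1/s$ and $D\Theta(w_*)v=v/s$.

\emph{Step 3: orbits which stay near $w_*$.} Fix $\omega_0\in I$ and let $M=D\Theta_{\omega_0}(w_*)$. This is a compact perturbation of $1-\omega_0$ times the identity. By Step 2 and (\ref{unstable}), it has a non-real eigenvalue of modulus greater than one. Hence there is an invariant splitting $W=W_+\oplus W_-$ with $2\leq\dim W_+<\infty$, an equivalent norm with $|v|=|v_+|+|v_-|$, and numbers $\lambda_1>\lambda_2>1$ such that
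\[
|Mv_+|\geq\lambda_1|v_+|,\qquad|Mv_-|\leq\lambda_2|v_-| .
\]
Let $0<4\varepsilon<\lambda_1-\lambda_2$. Since $\partial_\omega\Theta_\omega(w_*)=0$, there are a closed ball $B$ about $w_*$ and a compact neighbourhood $I_0$ of $\omega_0$ in $I$ such that, on $B\times I_0$,
\[
|\Theta_\omega(w)-\Theta_{\tilde\omega}(\tilde w)-M(w-\tilde w)|\leq\varepsilon\big(|w-\tilde w|+|\omega-\tilde\omega|\big).
\]
If the orbits of two pairs $(w,\omega)$ and $(\tilde w,\tilde\omega)$ in $B\times I_0$ stay in $B$ forever, then
\begin{equation}\label{cone}
|(w-\tilde w)_+|\leq|(w-\tilde w)_-|+|\omega-\tilde\omega| .
\end{equation}
Indeed, suppose that the left-hand side, say $a$, exceeds the right-hand side. After one step the left-hand side is at least $(\lambda_1-2\varepsilon)a$ and the right-hand side is at most $(\lambda_2+2\varepsilon)a$. The reversed inequality therefore persists and the left-hand side grows geometrically, which is impossible in $B$.

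\emph{Step 4: counting dimensions.} Countably many of the sets $I_0$ cover $I$. It thus suffices to show, for each $I_0$ and each $m\geq1$, that
\[
\mathcal C=\{(w,\omega)\in S\times I_0:\ \Theta_\omega^n(w)\in B\text{ for all }n\geq m\}
\]
has meagre projection on $S$. This set is closed in $S\times I_0$.

Fix $(w_1,\omega_1)\in\mathcal C$ and let $D$ be the derivative of $\Theta_{\omega_1}^m$ at $w_1$. By Step 2, the images under $D$ of smooth functions are dense in $W$. Approximating two independent vectors of $W_+$, we find a two-dimensional space $V\subset W$ of smooth functions and $\gamma>0$ with
\[
|(Dv)_+|-|(Dv)_-|\geq2\gamma|v|\qquad(v\in V).
\]
Choose an open ball $O\subset W$ about $w_1$ and a compact neighbourhood $I_1$ of $\omega_1$ in $I_0$ on which
\[
|\Theta_\omega^m(w)-\Theta_{\tilde\omega}^m(\tilde w)-D(w-\tilde w)|\leq\gamma|w-\tilde w|+C|\omega-\tilde\omega| .
\]
Suppose that both pairs lie in $\mathcal C_1=\mathcal C\cap(O\times I_1)$ and that $w-\tilde w\in V$. Applying (\ref{cone}) to their $m$-th iterates gives
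\[
\gamma|w-\tilde w|\leq(C+1)|\omega-\tilde\omega| .
\]
The projection of $\mathcal C_1$ therefore meets each translate of $V$ in a Lipschitz image of a subset of $\mathbb R$, which has zero area. So this projection has empty interior in $S$. It is closed in $O\cap S$ because $I_1$ is compact, and hence it is nowhere dense. Countably many sets $\mathcal C_1$ cover $\mathcal C$, so $\mathcal B$ is meagre.
\end{proof}

\subsection{A low-contrast example}

The second example is purely nonlinear. When $\kappa\leq e^\pi$ its solution is attracting by Theorem \ref{thm_local}, but the constant initial guess lies on a periodic orbit.

\begin{thm}\label{thm_low}
Let $\tau\geq1$ and $\kappa>1$. There are smooth positive densities $f$ and $g$, both of contrast at most $\kappa$, for which algorithm (\ref{algo}) started from $u_0=0$ satisfies $u_3=u_0\neq u_1$.
\end{thm}

\begin{proof}
We regard three consecutive iterates as three particles on a line, and the function $h=1/g$ as a control. Put $\beta=1-\omega$. For a smooth function $h:\mathbb R\to(1,\kappa)$, consider the system
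\begin{equation}\label{three}
Y_{j+1}'=\beta Y_j'+\omega h(Y_j),\qquad j\in\mathbb Z/3\mathbb Z,
\end{equation}
in a variable $\xi$. It is equivalent to
\[
Y_j'=\nu\big(h(Y_{j-1})+\beta h(Y_{j+1})+\beta^2h(Y_j)\big),\qquad\nu=\frac1{1+\beta+\beta^2}.
\]
Each velocity is an average of values of $h$, and so lies in $(1,\kappa)$.

Let $\zeta=e^{2\pi i/3}$. We call $a=\sum_j\zeta^jY_j\in\mathbb C$ the \emph{shape} of the triple; it determines the triple up to a common translation. It evolves by
\begin{equation}\label{shape}
\frac{da}{d\xi}=\sigma\sum_j\zeta^jh(Y_j),\qquad\sigma=\nu(\zeta+\beta\zeta^2+\beta^2),\qquad\im\sigma>0 .
\end{equation}
In particular, the shape is constant while the triple lies in an interval where $h$ is constant. Call a shape \emph{generic} if the three distances $D_j=|Y_{j+1}-Y_j|$ are distinct, in which case they are also nonzero. The other shapes form six lines through the origin, and the generic ones form twelve open sectors of angle $\pi/6$.

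Write $(\lambda,a)\to(\tilde\lambda,\tilde a)$ if some $h$, equal to $\lambda$ near $-\infty$ and to $\tilde\lambda$ near $+\infty$, turns the incoming shape $a$ into the outgoing shape $\tilde a$. This relation is transitive, since two such profiles can be joined by a constant piece long enough to contain the whole triple.

\emph{Step 1: $(\lambda,a)\to(\lambda,\tilde a)$ whenever $a$ and $\tilde a$ lie in the same sector.} Choose a smooth $\chi$ with $\int\chi^2=1$, supported in an interval shorter than every $D_j$ and every $|D_j-D_k|$ with $j\neq k$. Choose points $y_0,y_1,y_2$ at mutual distances greater than $3\max D_j$. For $t\in\mathbb R^3$ with $|t|\leq1$ and $\sum t_j=0$, put
\[
\eta(y)=\sum_j\big(\chi(y-y_j)+t_j\chi(y-y_j-D_j)\big),\qquad h=\lambda+\varepsilon\eta .
\]
Then $\int\eta(y)\eta(y\pm D_j)\,dy=t_j$. The triple crosses the support of $\eta$ in a bounded time, with velocities $\lambda+O(\varepsilon)$. Its mutual distances therefore change by $O(\varepsilon)$. The substitution $y=Y_j(\xi)$ gives
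\[
\int\eta(Y_j)\,d\xi=\int\frac{\eta(y)}{Y_j'}\,dy=\frac1\lambda\int\eta-\frac{\varepsilon\nu}{\lambda^2}\Big(t_{j-1}+\beta t_j+\beta^2\int\eta^2\Big)+O(\varepsilon^2).
\]
The terms independent of $j$ cancel in (\ref{shape}), so the outgoing shape is
\[
a-\frac{\varepsilon^2\nu\sigma(\zeta+\beta)}{\lambda^2}\sum_j\zeta^jt_j+O(\varepsilon^3).
\]
It depends continuously on $t$, and the leading term is an isomorphism from the plane $\sum t_j=0$ onto $\mathbb C$. For a small fixed $\varepsilon$, Brouwer's theorem shows that the outgoing shapes cover a disc centred at $a$. All choices and estimates are locally uniform in $a$, and so is the radius of this disc. Finitely many such moves lead along the segment from $a$ to $\tilde a$.

\emph{Step 2: crossing to the next sector.} Fix $\lambda<\tilde\lambda$ in $(1,\kappa)$, so close that
\[
\vartheta=\im\sigma\,\log(\tilde\lambda/\lambda)\in(0,\pi/12).
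\]
Let $h$ pass smoothly from $\lambda$ to $\tilde\lambda$. System (\ref{three}) has the solution $Y_0=Y_1=Y_2=y$, where $y'=h(y)$. Along it, the linearization of (\ref{shape}) is $da/d\xi=\sigma h'(y)a$, and $\int h'(y)\,d\xi=\log(\tilde\lambda/\lambda)$. A small incoming shape $a$ thus leaves as $(\tilde\lambda/\lambda)^\sigma a+O(|a|^2)$. Its argument increases by $\vartheta+o(1)$. In the same way, a descent from $\tilde\lambda$ to $\lambda$ decreases the argument of a small shape by $\vartheta+o(1)$.

Now start in any sector at level $\lambda$. By Step 1, move to a small shape whose argument is $\vartheta/2$ short of the counterclockwise edge of the sector. Ascend to $\tilde\lambda$, which carries the shape into the next sector. By Step 1 at level $\tilde\lambda$, move to a small shape on the bisector of the new sector. Then descend to $\lambda$; the shape stays in the new sector because $\vartheta<\pi/12$. Repeating this, we obtain $(\lambda,a)\to(\lambda,\tilde a)$ for all generic $a$ and $\tilde a$.

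\emph{Step 3: closing the orbit.} Take a generic shape $a_*$. Join profiles which lead from $a_*$ to $\zeta a_*$, then to $\zeta^2a_*$, and back to $a_*$, and repeat the result periodically. We obtain a function $h$ of some period $\Lambda$, and a solution of (\ref{three}) with $Y_j(\xi+\Lambda')=Y_j(\xi)+\Lambda$ for some $\Lambda'>0$.

Lengthening the three constant joining pieces by $l_0,l_1,l_2\geq0$ adds $(l_0+l_1\zeta+l_2\zeta^2)a_*$ to the integral of $a\,dY_0$ over a period. Every complex number has this form, so we can make the integral vanish. Keeping the notation $\Lambda,\Lambda'$ for the new periods, we then have
\[
\int_0^{\Lambda'}(Y_j-Y_0)\,dY_0=0,\qquad j=0,1,2 .
\]
Set $x=Y_0(\xi)/\Lambda$ and $T_j(x)=Y_j(\xi)/\Lambda$. Each $T_j-x$ is $1$-periodic with mean zero, so it equals $u_j'$ for some $u_j\in\mathcal U$, and $u_0=0$. Let $g(y)$ and $f(x)$ be the probability densities proportional to $1/h(\Lambda y)$ and $1/Y_0'(\xi)$. Both are smooth, $1$-periodic and of contrast at most $\kappa$.

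Dividing (\ref{three}) by $Y_0'$ gives (\ref{oned}) with some constant in place of $c_j$. Integration over a period shows that this constant is $c_j$. Hence the algorithm runs through $u_0,u_1,u_2,u_0,\dots$. The shape is not identically zero, so the three functions are not all equal, and therefore $u_1\neq u_0$.
\end{proof}

\section{Concluding remarks}\label{sec_conc}

The simplification observed in \cite{SAK} is locally justified up to the contrast $e^{\pi(2-1/\tau)}$, and this bound is the best possible. For the parameter-free method of \cite{BPW} the threshold is $e^\pi$. The under-relaxed Poisson iteration of Weller et al.\ \cite{WBBC}, in the form \cite[Eq.~(14)]{BPW}, coincides with (\ref{oned}) when $f=1$ and the data depend on one variable. By the second part of Theorem \ref{thm_high}, there are smooth monitor functions for which no amount of under-relaxation makes that iteration locally convergent.

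The contraction theorem of K\"ohle et al.\ \cite{KMMT} deals with Dirichlet conditions and a cheaper step, in which the cofactor matrix is replaced by a multiple of the identity. It assumes that the errors are convex and that the right-hand side has a small Lipschitz constant with respect to $\nabla u$. Theorems \ref{thm_local} and \ref{thm_memory} need no assumption of either kind, and their rates do not involve the derivatives of $g$. The rate in Theorem \ref{thm_memory} is the one familiar from conjugate gradients, and from the scheme of Eyre and Milton \cite{EM} for linear conduction. Here it arises from an operator which has no nonzero real eigenvalue.

Several questions remain. The neighbourhood in Theorem \ref{thm_local} and the integer $N$ in Theorem \ref{thm_memory} depend on $f$ and $g$, and we have not estimated them. The densities in Theorem \ref{thm_low} depend on $\tau$. We do not know whether, for a fixed pair with $M_g/m_g<e^{2\pi}$, algorithm (\ref{algo}) converges from a constant for all sufficiently large $\tau$. Finally, identity (\ref{key}) rests on the chain rule, and it would be useful to find discretizations which preserve the two discs exactly.

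\end{document}
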